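\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
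\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Online Expectile Estimation Can Beat Batch Estimation:\\ Minimax Rates for the Centered Marginal Law under Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a long-memory linear process with Hurst index $H$, differences between expectiles are estimated more slowly by the last iterate of constant-step stochastic gradient descent (SGD) than by batch expectiles. We show that for $H>3/4$ the batch rate $n^{-D}$, where $D=2-2H$, is itself suboptimal, and that a one-pass algorithm with bounded memory attains the optimal rate. If the moving-average coefficients have a power expansion up to a relative error $O(j^{-\rho})$, then the minimax rate is $n^{-(D+\rho)/(1+2\rho)}$ for $H>3/4$, $\sqrt{\log n/n}$ for $H=3/4$, and $n^{-1/2}$ for $H<3/4$. This holds for every $\rho>0$, with the mean, the Hurst index, the short-run dynamics and the innovation law unknown. The same rate is minimax for the whole centered marginal law in Wasserstein distance and, when $H>3/4$, in total variation. For ARFIMA processes it is arbitrarily close to $n^{-1/2}$ however strong the memory. The algorithm centers the data locally at finitely many time scales, removes the resulting bias by extrapolation in estimated fractional powers of the scale, and passes the corrected score to the constant-step expectile recursion.
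\end{abstract}

\section{Introduction}

An expectile minimizes a squared loss that weights the two sides of a distribution unequally \citep{NP87}. The expectile at level $1/2$ is the mean, and those at higher levels are coherent risk measures \citep{BKMR14}. We call the difference between an expectile and the mean a \emph{spread}. Spreads describe the scale and shape of a distribution, and every contrast between two levels is a difference of two spreads.

\citet{LZW26} studied constant-step expectile SGD for linear processes whose autocovariances decay like $k^{-D}$, $0<D<1$. They found a gap between online and batch estimation. Batch expectiles at all levels share one error of order $n^{-D/2}$, which cancels in contrasts. The errors of the SGD iterates do not cancel when the population curvatures differ. This leaves open whether a one-pass method can recover the batch accuracy for contrasts, and whether the batch accuracy is the best possible.

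We answer both questions by finding the minimax rate and attaining it in one pass. When $D<1/2$, the batch spread converges at rate $n^{-D}$, as do the sample variance and robust scale estimators. The minimax rate is polynomially faster. Take $H=0.9$, a value typical of log realized volatility \citep{ABDL03}. The last-iterate contrast is then slower than $n^{-0.1}$, and the batch contrast has rate $n^{-0.2}$. Our estimator has rate $n^{-0.4}$ under a one-term expansion of the coefficients with relative error $O(1/j)$, and its exponent tends to $1/2$ as more terms are assumed.

The construction starts from a property of the recursion of \citet{LZW26}. At a fixed learning rate, the contrast between two levels depends only on the increments of the data, so it can have short memory even when the data do not (Section~\ref{sec:highpass}). Discarding low frequencies thus removes the slow random error of the batch estimator. It introduces a bias instead, and this bias has enough structure to be removed.

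\paragraph{Related work.}
\emph{Empirical estimators under long memory.}
The change of regime at $H=3/4$ goes back to \citet{R61} and \citet{T75}. Expansions of the empirical process and of $M$-estimators are due to \citet{DT89}, \citet{HH96,HH97}, \citet{KS97} and \citet{W03}. Our variance bound uses the martingale expansion of Ho and Hsing and of Wu. The rate $n^{-D}$ is established for sample autocovariances by \citet{H96} and for robust scale estimators by \citet{LL11}. These papers analyze given estimators. We know of no earlier minimax rate for the centered marginal law when $H>3/4$.

\emph{Estimators that use the dynamics.}
Parametric spectral models can be fitted at rate $n^{-1/2}$ \citep{FT86}, which gives that rate for a Gaussian marginal by substitution. \citet{TK11} estimate the standard deviation and the Hurst index together under exact self-similarity. \citet{SW07} obtain root-$n$ density estimators for weakly dependent invertible linear processes. Our class is not parametric, Gaussian, invertible or weakly dependent. For the memory parameter itself, the semiparametric rate $n^{-\rho/(1+2\rho)}$ is known under spectral smoothness conditions \citep{GRS97,AG03}, and \citet{GS06} reduce bias by combining bandwidths. The use of filters with vanishing moments to weaken dependence is due to \citet{IL97} and \citet{AV98}, among others. Our auxiliary estimator of the memory parameter follows these ideas.

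\emph{Stochastic approximation.}
Richardson--Romberg extrapolation in integer powers of the learning rate is developed by \citet{DDB20} and \citet{LLRW26}. Here the powers are fractional and unknown. \citet{CYOB26} give finite-time bounds for stochastic approximation with long-range dependent noise.

\paragraph{Our contributions.}
\begin{enumerate}
\item We construct an estimator of the centered marginal law and bound its error for test functions, in Wasserstein distance, and in total variation (Theorem~\ref{thm:law}). The main step is an expansion, to any prescribed order, of the bias caused by local centering (Proposition~\ref{prop:bias}).
\item We obtain a constant-step SGD algorithm for spreads with the same rate. It reads each observation once and stores a bounded number of real numbers (Theorem~\ref{thm:sgd}).
\item We prove a matching lower bound for all estimators, including the logarithm at $H=3/4$ (Theorem~\ref{thm:lower}). The batch spread misses this rate by a power of $n$ for every $H>3/4$ (Proposition~\ref{prop:batch}).
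\end{enumerate}

\paragraph{Notation.}
We write $\br{x}:=1+|x|$, $\|Z\|_q:=(\E|Z|^q)^{1/q}$, and $\nu(h):=\int h\,d\nu$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the class parameters $\rho,\eta,M$ and on fixed tuning choices. They do not depend on $n$, on the process, or, unless it is said to be fixed, on the memory parameter.

\section{Expectile Spreads under Long Memory}

\subsection{Model and target}

Fix $\rho>0$, $\eta\in(0,1/4)$ and $M\ge1$. Put
\[
I:=[\tfrac12+\eta,\,1-\eta],\qquad l_0:=\lceil\rho\rceil,\qquad m_0:=\lceil(1+\rho)/\eta\rceil\ge5 .
\]
For $\beta\in I$, let $\cP_\beta$ be the class of processes $X_t=\mu+\sum_{j\ge0}c_j\eps_{t-j}$, with $\mu\in\R$ arbitrary, that satisfy the following assumption.

\begin{assumption}[Long-memory linear class]\label{ass:class}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} $|c_0|\le M$, and there are numbers $\alpha_l\in[-M,M]$, with $\alpha_0\ge1/M$, such that
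\[
\Big|c_j-\sum_{0\le l<\rho}\alpha_l\,j^{-\beta-l}\Big|\le Mj^{-\beta-\rho},\qquad j\ge1 .
\]
\item\label{A2} The $\eps_t$ are i.i.d.\ with mean $0$, variance $1$, $\|\eps_0\|_{m_0+3}\le M$, and $|\E e^{iu\eps_0}|\le M\br{u}^{-1/M}$.
\end{enumerate}
\end{assumption}

For $\rho\le1$, condition \ref{A1} reads $c_j=j^{-\beta}(\alpha_0+O(j^{-\rho}))$. This is a common quantitative form of regular variation, used for example by \citet{ZCW26}. A causal ARFIMA process with memory parameter $1-\beta$ satisfies \ref{A1} for every $\rho$, with a suitable $M$ and choice of sign. The Hurst index is $H=3/2-\beta$, and $D:=2\beta-1=2-2H$.

Let $\nu$ be the law of $X_0-\mu$. The expectile score is $g_\tau(u):=(\tau\1(u\le0)+(1-\tau)\1(u>0))u$. The spread $\vartheta_\tau$ is the unique zero of
\[
G_\tau(\theta):=\int g_\tau(\theta-y)\,\nu(dy).
\]
The $\tau$-expectile of $X_0$ is $\mu+\vartheta_\tau$. In the long-memory model of \citet{LZW26} the mean is zero, so there $\vartheta_\tau$ is the expectile itself.

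The basic time scale and the rate are
\begin{equation}\label{eq:rate}
b:=\big\lceil n^{1/(1+2\rho)}\big\rceil,\qquad r_n:=\Big(\frac1n\sum_{j=1}^bj^{-2D}\Big)^{1/2}.
\end{equation}
For fixed $\beta$,
\[
r_n\asymp\begin{cases}n^{-(D+\rho)/(1+2\rho)},&H>3/4,\\ \sqrt{\log n/n},&H=3/4,\\ n^{-1/2},&H<3/4.\end{cases}
\]
Uniformly in $\beta$ we have
\begin{equation}\label{eq:facts}
n\asymp b^{1+2\rho},\qquad n^{-1/2}\le r_n,\qquad b^{-D-\rho}\le n^{-1/2}b^{1/2-D}\le r_n .
\end{equation}

\subsection{The batch benchmark}

By \citet[Theorem~4.2 and Corollary~4.1]{LZW26}, a last-iterate contrast between levels with distinct curvatures has error of order $\gamma^{D/2}$. Their learning rate satisfies $n\gamma\to\infty$, so this error is larger than $n^{-D/2}$. The batch expectile $\hat\theta_{n,\tau}^{\rm batch}$, defined by $\sum_{t\le n}g_\tau(\hat\theta_{n,\tau}^{\rm batch}-X_t)=0$, does better.

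\begin{proposition}[Batch spread]\label{prop:batch}
Let $X$ be a Gaussian ARFIMA$(0,1-\beta,0)$ process with $D<1/2$ fixed, and let $\tau\ne1/2$. Then $n^D(\hat\theta^{\rm batch}_{n,\tau}-\bar X_n-\vartheta_\tau)$ converges in distribution to a nondegenerate limit.
\end{proposition}

This is a second-order expansion of a known type, and a short proof is in Appendix~\ref{app:batch}. The inequality $(D+\rho)/(1+2\rho)>D$ holds exactly when $D<1/2$. In that range $r_n$ is therefore smaller than the batch error by a power of $n$, for every $\rho>0$.

\subsection{The recursion as a high-pass filter}\label{sec:highpass}

Consider the stationary solutions of $\theta_t=\theta_{t-1}-\gamma g_\tau(\theta_{t-1}-X_t)$ at two levels in $[\tau_0,1-\tau_0]$, with $\gamma\le1$ \citep[Proposition~2.1]{LZW26}. Each solution at time $k$ is $\gamma(1-\gamma\tau_0)^l$-Lipschitz in $X_{k-l}$. Their difference does not change when a constant is added to all observations. Replace $\eps_0$ by an independent copy $\eps_0'$, and then add $c_k(\eps_0-\eps_0')$ to every observation. This shows that the lag-$k$ physical dependence coefficient \citep{W05} of the difference is at most
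\[
2\sqrt2\,\gamma\sum_{l\ge0}(1-\gamma\tau_0)^l\,|c_{k-l}-c_k|,\qquad c_j:=0\ \text{ for }j<0 .
\]
These coefficients are summable whenever $\sum_j|c_j-c_{j-1}|<\infty$, as for ARFIMA processes. The contrast then has short memory, but in general it is centered at the wrong value. The next section uses a linear filter with the same effect, chosen so that its bias can be expanded to any order.

\section{A One-Pass Estimator}

\subsection{Locally centered empirical measures}

Fix a smooth function $w\ge0$ with compact support in $(0,2)$ and $\sum_{k\in\Z}w(x+k)=1$ for all $x$. Put $p:=\lceil\frac12+\frac1{4\rho}\rceil$, so that $p=1$ when $\rho\ge1/2$. For an integer block length $B$, define
\[
w_{i,t}:=\frac1B\,w\Big(\frac tB-i\Big),\qquad L_i:=\sum_tw_{i,t}X_t,\qquad \tilde L_i:=\sum_{k=1}^p(-1)^{k+1}\binom pkL_{i-3k}.
\]
Since $\sum_tw_{i,t}=1$, $L_i$ is a local mean over the block $iB<t<(i+2)B$. Its forecast $\tilde L_i$ uses only observations before time $(i-1)B$. The residuals are
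\[
Y_{i,t}:=X_t-\tilde L_i,\qquad Z_i:=L_i-\tilde L_i=\sum_tw_{i,t}Y_{i,t}.
\]
They do not depend on $\mu$. With $N:=\lfloor n/(4B)\rfloor$ and $\omega_i:=N^{-1}w(i/N-1)$, set
\begin{equation}\label{eq:nuB}
\hat\nu^{[B]}:=\sum_{i,t}\omega_iw_{i,t}\,\delta_{Y_{i,t}},\qquad \hat V^{[B]}:=\sum_i\omega_iZ_i^2 .
\end{equation}
If $N\ge3p$, both are functions of $X_1,\dots,X_n$, and $\hat\nu^{[B]}$ is a probability measure.

The bias of $\hat\nu^{[B]}$ involves powers of $B$ whose exponents are affine in $\beta$. Let $\cE$ be the finite set of functions $e(x)=kx+l$ with $k,l\in\Z$ and
\[
0\le k\le m_0,\qquad l\le m_0(l_0+1),\qquad e(1/2)\ge0,\qquad e(1)\ge1 .
\]
It contains $e_*(x):=2x-1$, and $e_*(\beta)=D$. For any other $e\in\cE$, the affine function $e-e_*$ is nonnegative at $1/2$ and at $1$, and it is at least $1/2$ at one of these points. Hence
\begin{equation}\label{eq:gap}
e(x)\ge e_*(x)+\eta,\qquad x\in I,\quad e\in\cE\setminus\{e_*\}.
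\end{equation}
Put $K:=|\cE|$. We use the block lengths $B=\lambda b$ with $\lambda\in\Lambda:=\{1,2,4,\dots,2^K\}$. Test functions $h$ are measurable, and we measure their size by
\[
\|h\|_{(\infty)}:=\sup_x\frac{|h(x)|}{\br{x}^2},\qquad \|h\|_{(1)}:=\sup_x\frac1{\br{x}^2}\int_x^{x+1}|h(y)|\,dy\le4\|h\|_{(\infty)} .
\]
We always assume $\|h\|_{(\infty)}<\infty$. In the next two propositions, $X\in\cP_\beta$, $\|h\|_{(1)}\le1$, and $n$ exceeds a constant.

\begin{proposition}[Bias expansion]\label{prop:bias}
There are numbers $u_e,v_e$, which may depend on $b$ but not on $\lambda$, such that for all $\lambda\in\Lambda$,
\begin{align}
\E\,\hat\nu^{[\lambda b]}(h)&=\nu(h)+b^{-D}\Big\{\sum_{e\in\cE}u_e\lambda^{-e(\beta)}+O(b^{-\rho})\Big\},\label{eq:biash}\\
\E\,\hat V^{[\lambda b]}&=b^{-D}\Big\{\sum_{e\in\cE}v_e\lambda^{-e(\beta)}+O(b^{-\rho})\Big\}.\label{eq:biasV}
\end{align}
They satisfy $|u_e|\lesssim1$, $v_{e_*}\asymp1$, and $|v_e|\lesssim b^{-\eta_0}$ for $e\ne e_*$, where $\eta_0:=\min(\rho,\eta)/2$.
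\end{proposition}

\begin{proposition}[Fluctuations]\label{prop:var}
For all $\lambda\in\Lambda$,
\[
\big\|\hat\nu^{[\lambda b]}(h)-\E\hat\nu^{[\lambda b]}(h)\big\|_2\lesssim r_n+n^{-1/2}\|h\|_{(\infty)},\qquad \big\|\hat V^{[\lambda b]}-\E\hat V^{[\lambda b]}\big\|_2\lesssim b^{-D-\rho}.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:bias} and~\ref{app:var}. Both use the delay in $\tilde L_i$. Because of it, the first $b$ moving-average coefficients of $Y_{i,t}$ equal those of $X_t$, and the bias comes only from cumulants of the remote past.

\subsection{Extrapolation with estimated exponents}

For $x\in I$, define weights $q_j(x)$ by
\[
Q_x(z):=\prod_{e\in\cE}\frac{z-2^{-e(x)}}{1-2^{-e(x)}}=\sum_{j=0}^Kq_j(x)z^j .
\]
The weights sum to one, and at $x=\beta$ they cancel every power of $\lambda$ in \eqref{eq:biash} and \eqref{eq:biasV}. Since \eqref{eq:biasV} has no constant term, it yields an estimating equation for $\beta$.

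Let $\tilde\beta$ be the point of $I$ nearest to $\frac12+\frac12\log_2(\hat V^{[b]}/\hat V^{[2b]})$, with $\tilde\beta:=3/4$ if either statistic vanishes. Let $\hat\beta$ be the smallest minimizer of $|\sum_jq_j(x)\hat V^{[2^jb]}|$ over $\{x\in I:|x-\tilde\beta|\le\eta/8\}$. Our estimator of $\nu$ is
\begin{equation}\label{eq:nuhat}
\hat\nu_n:=\sum_{j=0}^Kq_j(\hat\beta)\,\hat\nu^{[2^jb]} .
\end{equation}
For the finitely many $n$ with $n<12p\,2^Kb$, put $\hat\nu_n:=\delta_0$. The construction uses $\rho$ and $\eta$, but not $\beta$, $\mu$, $M$ or the innovation law.

The estimator is a signed measure of total mass one. For such measures the Wasserstein distance is understood as
\[
W_1(\hat\nu_n,\nu):=\int_\R\big|(\hat\nu_n-\nu)((-\infty,x])\big|\,dx .
\]
It bounds $|\hat\nu_n(h)-\nu(h)|$ simultaneously for all $1$-Lipschitz $h$. The law $\nu$ has a density $f$ by Lemma~\ref{lem:smooth}. To estimate it, fix a bounded kernel $\mathcal K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m_0-1$, and put $\hat f_n(x):=\int b^\eta\mathcal K(b^\eta(x-y))\,\hat\nu_n(dy)$.

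\begin{theorem}[Centered marginal law]\label{thm:law}
The following bounds hold uniformly over $n\ge1$, $\beta\in I$ and $X\in\cP_\beta$.
\begin{enumerate}[label=(\roman*)]
\item $\|\hat\nu_n(h)-\nu(h)\|_2\lesssim r_n\|h\|_{(1)}+n^{-1/2}\|h\|_{(\infty)}\lesssim r_n\|h\|_{(\infty)}$ for every test function $h$.
\item $\|W_1(\hat\nu_n,\nu)\|_2\lesssim r_n$.
\item If $D\le1/2-\eta$, then $\big\|\int|\hat f_n-f|\big\|_2\lesssim r_n$.
\end{enumerate}
\end{theorem}

Part (i) covers the variance and the centered distribution function. By part (iii), when $H>3/4$ the entire centered density can be estimated faster than the sample variance converges. The proof is in Appendix~\ref{app:law}.

\begin{remark}[Computation]
For given $n$ and $h$, the number $\hat\nu_n(h)$ can be computed in one pass. At each of the $K+1$ scales, an observation lies in at most two blocks. It suffices to keep the running sums of the open blocks, the last $3p$ local means, and the two accumulators in \eqref{eq:nuB}. The weights $q_j(\hat\beta)$ are applied once, at the end. The number of stored reals and the work per observation do not grow with $n$.
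\end{remark}

\subsection{Constant-step SGD with the corrected score}

Fix $\tau_0\in(0,1/2)$ and a learning rate $\gamma\in(0,1]$. Divide the stream into consecutive batches of lengths $n_s:=\lceil(1+\gamma\tau_0)^s\rceil$, $s\ge1$. Let $\hat\nu^{(s)}$ be the estimator \eqref{eq:nuhat} computed from batch $s$. Starting from $\vartheta_\tau^{(0)}:=0$, run
\begin{equation}\label{eq:sgd}
\vartheta_\tau^{(s)}=\vartheta_\tau^{(s-1)}-\gamma\int g_\tau\big(\vartheta_\tau^{(s-1)}-y\big)\,\hat\nu^{(s)}(dy).
\end{equation}
Let $\hat\vartheta_{n,\tau}$ be the iterate after the last batch completed by time $n$. The integrand in \eqref{eq:sgd} is known when batch $s$ begins. By the preceding remark, the algorithm makes one pass, needs no horizon, and stores a bounded number of reals per level.

\begin{theorem}[Online spreads]\label{thm:sgd}
Uniformly over $n\ge1$, $\beta\in I$ and $X\in\cP_\beta$,
\[
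\Big\|\sup_{\tau_0\le\tau\le1-\tau_0}|\hat\vartheta_{n,\tau}-\vartheta_\tau|\Big\|_2\lesssim r_n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. The same bound follows for every contrast between two such levels.

\section{Minimax Optimality}

The rate $r_n$ cannot be improved by storing the whole sample. This remains true if $\beta$ and $\mu$ are known and the process is known to be Gaussian.

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $M_0,c>0$, depending only on $\rho$ and $\eta$, with the following property. For all $M\ge M_0$, $\beta\in I$ and $n\ge1$, the class $\cP_\beta$ contains two centered Gaussian processes whose standard deviations $\sigma_0,\sigma_1\in[1,1/c]$ satisfy $\sigma_1-\sigma_0\ge cr_n$, and whose laws on the first $n$ observations are within $1/2$ in total variation.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{corollary}[Minimax rate]\label{cor:minimax}
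Let $M\ge M_0$ and fix $\tau\in(0,1)\setminus\{1/2\}$. Uniformly in $n\ge1$ and $\beta\in I$,
\[
\inf_{T_n}\ \sup_{X\in\cP_\beta}\|T_n-\vartheta_\tau\|_2\asymp r_n ,
\]
where $T_n$ ranges over all measurable functions of $X_1,\dots,X_n$ and the constants may depend on $\tau$. The recursion \eqref{eq:sgd} attains this rate without knowledge of $\beta$. The rate $r_n$ is also minimax for the variance, for $\nu$ in $W_1$, and, if $D\le1/2-\eta$, for $f$ in $L^1$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:law} and~\ref{thm:sgd}. For $\nu=\N(0,\sigma^2)$ we have $\vartheta_\tau=\sigma z_\tau$, where $z_\tau\ne0$ is the standard normal expectile. The two marginal laws in Theorem~\ref{thm:lower} are at $W_1$ distance $\sqrt{2/\pi}\,(\sigma_1-\sigma_0)$. Their densities are at $L^1$ distance at least $\Phi(1/\sigma_0)-\Phi(1/\sigma_1)$, where $\Phi$ is the standard normal distribution function. So each of the four targets takes two values at distance $\gtrsim r_n$. By Le Cam's two-point argument \citep[Chapter~2]{T09}, any estimator errs by at least half this distance with probability at least $1/4$ under one of the two processes.
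\end{proof}

For $H>3/4$, the exponent of $r_n$ decreases to the batch exponent $D$ as $\rho\downarrow0$. Some quantitative form of regular variation is therefore needed for a uniform polynomial gain, and any $\rho>0$ provides one.

\section{Conclusion}

We determined the minimax rate for expectile spreads, and for the centered marginal law, of a long-memory linear process. A one-pass algorithm with bounded memory attains it. The loss of accuracy in last-iterate contrasts is thus not a cost of online computation. For $H>3/4$, the rate $n^{-D}$ of the empirical estimators is not a limit of the data either.

The results concern rates. We chose $\cE$ generously to keep the proofs short, so the constants are very large, and we make no claim about performance at moderate sample sizes. The estimator requires a valid value of $\rho$, and the number of moments assumed grows with $\rho$ and $1/\eta$. Adaptation to $\rho$ and the limit distribution of $\hat\vartheta_{n,\tau}$ remain open.

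\begin{thebibliography}{99}
\small
\bibitem[Abry and Veitch(1998)]{AV98} P. Abry and D. Veitch. Wavelet analysis of long-range-dependent traffic. \emph{IEEE Trans. Inform. Theory}, 44:2--15, 1998.
\bibitem[Andersen et~al.(2003)]{ABDL03} T. G. Andersen, T. Bollerslev, F. X. Diebold, and P. Labys. Modeling and forecasting realized volatility. \emph{Econometrica}, 71:579--625, 2003.
\bibitem[Andrews and Guggenberger(2003)]{AG03} D. W. K. Andrews and P. Guggenberger. A bias-reduced log-periodogram regression estimator for the long-memory parameter. \emph{Econometrica}, 71:675--712, 2003.
\bibitem[Bellini et~al.(2014)]{BKMR14} F. Bellini, B. Klar, A. M\"uller, and E. Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.}, 54:41--48, 2014.
\bibitem[Chandak et~al.(2026)]{CYOB26} S. Chandak, A. Yadav, A. Ozgur, and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648, 2026.
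\bibitem[Dehling and Taqqu(1989)]{DT89} H. Dehling and M. S. Taqqu. The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.}, 17:1767--1783, 1989.
\bibitem[Dieuleveut et~al.(2020)]{DDB20} A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48:1348--1382, 2020.
\bibitem[Fox and Taqqu(1986)]{FT86} R. Fox and M. S. Taqqu. Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. \emph{Ann. Statist.}, 14:517--532, 1986.
\bibitem[Giraitis et~al.(1997)]{GRS97} L. Giraitis, P. M. Robinson, and A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.}, 18:49--60, 1997.
\bibitem[Guggenberger and Sun(2006)]{GS06} P. Guggenberger and Y. Sun. Bias-reduced log-periodogram and Whittle estimation of the long-memory parameter without variance inflation. \emph{Econometric Theory}, 22:863--912, 2006.
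\bibitem[Ho and Hsing(1996)]{HH96} H.-C. Ho and T. Hsing. On the asymptotic expansion of the empirical process of long-memory moving averages. \emph{Ann. Statist.}, 24:992--1024, 1996.
\bibitem[Ho and Hsing(1997)]{HH97} H.-C. Ho and T. Hsing. Limit theorems for functionals of moving averages. \emph{Ann. Probab.}, 25:1636--1669, 1997.
\bibitem[Hosking(1996)]{H96} J. R. M. Hosking. Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \emph{J. Econometrics}, 73:261--284, 1996.
\bibitem[Istas and Lang(1997)]{IL97} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:407--436, 1997.
\bibitem[Koul and Surgailis(1997)]{KS97} H. L. Koul and D. Surgailis. Asymptotic expansion of $M$-estimators with long-memory errors. \emph{Ann. Statist.}, 25:818--850, 1997.
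\bibitem[Lee et~al.(2026)]{LZW26} Y. Lee, J. Zummo, and W. B. Wu. Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030, 2026.
\bibitem[L\'evy-Leduc et~al.(2011)]{LL11} C. L\'evy-Leduc, H. Boistard, E. Moulines, M. S. Taqqu, and V. A. Reisen. Robust estimation of the scale and of the autocovariance function of Gaussian short- and long-range dependent processes. \emph{J. Time Ser. Anal.}, 32:135--156, 2011. Numbering as in arXiv:0912.4686.
\bibitem[Li et~al.(2026)]{LLRW26} J. Li, Z. Lou, S. Richter, and W. B. Wu. Stochastic gradient descent: A nonlinear time series perspective. arXiv:2610.20894, 2026.
\bibitem[Navot(1961)]{N61} I. Navot. An extension of the Euler--Maclaurin summation formula to functions with a branch singularity. \emph{J. Math. and Phys.}, 40:271--276, 1961.
\bibitem[Newey and Powell(1987)]{NP87} W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.
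\bibitem[Rosenblatt(1961)]{R61} M. Rosenblatt. Independence and dependence. In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, volume~2, pages 431--443, 1961.
\bibitem[Schick and Wefelmeyer(2007)]{SW07} A. Schick and W. Wefelmeyer. Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. \emph{Ann. Statist.}, 35:815--843, 2007.
\bibitem[Taqqu(1975)]{T75} M. S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete}, 31:287--302, 1975.
\bibitem[Tsybakov(2009)]{T09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Tyralis and Koutsoyiannis(2011)]{TK11} H. Tyralis and D. Koutsoyiannis. Simultaneous estimation of the parameters of the Hurst--Kolmogorov stochastic process. \emph{Stoch. Environ. Res. Risk Assess.}, 25:21--33, 2011.
\bibitem[Wu(2003)]{W03} W. B. Wu. Empirical processes of long-memory sequences. \emph{Bernoulli}, 9:809--831, 2003.
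\bibitem[Wu(2005)]{W05} W. B. Wu. Nonlinear system theory: Another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.
\bibitem[Zhai et~al.(2026)]{ZCW26} P. S. Zhai, M. Cheng, and W. B. Wu. Conformal coverage of time series: Validity and inference. arXiv:2609.33868, 2026.
\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}

Let $\F_t:=\sigma(\eps_s:s\le t)$ and $P_t:=\E[\,\cdot\mid\F_t]-\E[\,\cdot\mid\F_{t-1}]$. In Appendices~\ref{app:prelim} and~\ref{app:props}, $B=\lambda b$ with $\lambda\in\Lambda$, so $B\asymp b$ and $N\asymp b^{2\rho}$. We use two standard facts. The Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\Big\|\sum_ja_j\eps_j\Big\|_{m_0+3}\lesssim\Big(\sum_ja_j^2\Big)^{1/2},
\end{equation}
where $m_0+3\ge8$. If $G$ is smooth and all its derivatives, including $G$ itself, are integrable, then the Euler--Maclaurin formula gives
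\begin{equation}\label{eq:EM}
\Big|\frac1B\sum_{k\in\Z}G(k/B)-\int_\R G\Big|\lesssim b^{-\rho}\int_\R|G^{(l_0)}| .
\end{equation}

\section{Preliminary Lemmas}\label{app:prelim}

\begin{lemma}[Smoothing]\label{lem:smooth}
There is a constant $k_0$ with the following property. Let $S=\sum_{j<k_0}c_j\eps_{-j}+T$, where $T$ is independent of the sum and $\|T\|_4\lesssim1$. Then $S$ has a density $f_S\in C^{m_0}$, the function $x\mapsto\E h(x+S)$ is in $C^{m_0}$, and for $0\le m\le m_0$,
\[
|f_S^{(m)}(x)|\lesssim\br{x}^{-4},\qquad \Big|\frac{d^m}{dx^m}\E h(x+S)\Big|\lesssim\br{x}^2\|h\|_{(1)} .
\]
\end{lemma}

\begin{proof}
By \ref{A1} there is a constant $j_0$ such that $c_j\ge j^{-\beta}/(2M)$ for $j\ge j_0$. Take $k_0:=j_0+4+\lceil M(m_0+2)\rceil$. The characteristic function of $\sum_{j<k_0}c_j\eps_{-j}$ is a product of $k_0$ factors, and each term of a derivative of order at most four leaves all but at most four factors undifferentiated. By \ref{A2}, these derivatives are $O(\br{u}^{-m_0-2})$. Fourier inversion proves the first bound when $T=0$. The general case follows from $\E\br{x-T}^{-4}\le\br{x}^{-4}\E\br{T}^4$. Finally, $\E h(x+S)=\int h(y)f_S(y-x)\,dy$, and its derivatives are bounded by a constant times $\|h\|_{(1)}\sum_{i\in\Z}\br{i}^2\br{i-x}^{-4}\lesssim\|h\|_{(1)}\br{x}^2$.
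\end{proof}

For a fixed $\varphi\in C_c^\infty(\R)$, put
\[
c_B^\varphi(y):=\frac1B\sum_{j\ge0}c_j\,\varphi(j/B-y),\qquad\text{so that}\qquad \frac1B\sum_t\varphi(t/B)(X_t-\mu)=\sum_{k\in\Z}c_B^\varphi(k/B)\,\eps_{-k}.
\]
Let $\cE_0$ consist of the affine functions $x\mapsto x+l$ and $x\mapsto1+l$ for $0\le l\le l_0$.

\begin{lemma}[Averaged coefficients]\label{lem:coef}
There are numbers $A_e$ and smooth functions $F_e$, none depending on $\lambda$, such that
\[
c_B^\varphi(y)=b^{-\beta}\Big\{\sum_{e\in\cE_0}A_e\lambda^{-e(\beta)}F_e(y)+O\big(b^{-\rho}\br{y}^{-\beta}\big)\Big\},\qquad y\in\R .
\]
Each $F_e$ and each of its derivatives is $O(\br{y}^{-\beta})$, and $F_e(y)=0$ if $\varphi$ vanishes on $[-y,\infty)$. For $e(x)=x$ we have $A_e=\alpha_0$ and $F_e(y)=\int_0^\infty u^{-\beta}\varphi(u-y)\,du$. All other $A_e$ are $O(b^{-\eta_0})$.
\end{lemma}

\begin{proof}
Write $c_j=\sum_{l<\rho}\alpha_lj^{-\beta-l}+d_j$ for $j\ge1$ and $d_0:=c_0$, so that $|d_j|\lesssim\br{j}^{-\beta-\rho}$. With $\zeta$ the Riemann zeta function, define
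\[
\Phi_l(y):=\frac{\int_0^\infty u^{-\beta}\varphi^{(l)}(u-y)\,du}{\beta(\beta+1)\cdots(\beta+l-1)},\qquad z_k:=\frac1{k!}\Big(\sum_{l<\rho}\alpha_l\zeta(\beta+l-k)+\sum_{j=0}^bd_jj^k\Big),
\]
where the denominator is $1$ for $l=0$. We claim that
\begin{equation}\label{eq:coef}
c_B^\varphi(y)=\sum_{l<\rho}\alpha_lB^{-\beta-l}\Phi_l(y)+\sum_{k=0}^{l_0}z_kB^{-1-k}\varphi^{(k)}(-y)+O\big(b^{-\beta-\rho}\br{y}^{-\beta}\big).
\end{equation}
This implies the lemma. The functions $\Phi_l$ and $\varphi^{(k)}(-\,\cdot)$ have the stated properties. The arguments of $\zeta$ are at distance at least $\eta$ from $1$, so $|z_k|b^{-1-k}\lesssim b^{-1}\sum_{j\le b}\br{j}^{-\beta-\eta_0}\lesssim b^{-\beta-\eta_0}$.

Let $\varphi$ be supported in $[-a,a]$. For $y\le-a$, all terms in \eqref{eq:coef} vanish. For $y\ge a+1$, the function $\varphi_y(u):=\varphi(u-y)$ is supported where $u\asymp y$. The $d_j$ then contribute $O((by)^{-\beta-\rho})$, the second sum in \eqref{eq:coef} is zero, and \eqref{eq:EM} applied to $u^{-\beta-l}\varphi_y(u)$ gives the first sum after $l$ integrations by parts.

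Now let $-a\le y\le a+1$ and $s=\beta+l$ with $l<\rho$. The formula of \citet{N61} gives
\begin{equation}\label{eq:navot}
\sum_{j\ge1}j^{-s}\varphi_y(j/B)=B^{1-s}\Phi_l(y)+\sum_{k=0}^{l_0}\frac{\zeta(s-k)\varphi_y^{(k)}(0)}{k!\,B^k}+O(B^{-l_0-1/2}).
\end{equation}
To see that this is uniform, write the left side as $\frac1{2\pi i}\int_{\Re z=2}\mathcal M(z)\zeta(s+z)B^z\,dz$, where $\mathcal M(z):=\int_0^\infty\varphi_y(u)u^{z-1}du$. Integration by parts continues $\mathcal M$ meromorphically, with residues $\varphi_y^{(k)}(0)/k!$ at $z=-k$ and with $\mathcal M(1-s)=\Phi_l(y)$. It also shows that $\mathcal M$ decays faster than any power on vertical lines, uniformly in $y$. Since $\zeta$ grows polynomially there, moving the line to $\Re z=-l_0-1/2$ proves \eqref{eq:navot}.

It remains to treat $\sum_jd_j\varphi_y(j/B)$. There are $O(b)$ nonzero terms with $j>b$, and they contribute $O(b^{1-\beta-\rho})$. For $j\le b$, expand $\varphi_y$ at $0$ to order $l_0$. The total error is $O(\sum_{j\le b}\br{j}^{-\beta-\rho}(j/b)^{l_0+1})=O(b^{1-\beta-\rho})$. Adding these expansions and dividing by $B$ proves \eqref{eq:coef}.
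\end{proof}

Put $\tilde w(x):=\sum_{k=1}^p(-1)^{k+1}\binom pkw(x+3k)$. It is supported in $(-3p,-1)$, and $B^{-1}\sum_u\tilde w(u/B)=1$. Moreover $\tilde L_0=B^{-1}\sum_u\tilde w(u/B)X_u$. Define the nonincreasing sequences
\[
\kappa_j:=\min(1,b/\br{j})+b^{-\rho},\qquad \bar a_j:=\kappa_j\br{j}^{-\beta}.
\]

\begin{lemma}[Residual coefficients]\label{lem:env}
For $0<t<2B$ we have $Y_{0,t}=\sum_{j\ge0}a_j\eps_{t-j}$ with $a_j=c_j-c_B^{\tilde w}((j-t)/B)$. These coefficients satisfy $a_j=c_j$ for $j\le t+B$, and $|a_j|\lesssim\bar a_j$ for all $j$. Moreover,
\begin{equation}\label{eq:covenv}
\sum_{j\ge0}\bar a_j\bar a_{j+k}\lesssim\kappa_k\br{k}^{-D},\qquad k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The representation follows from the definitions, and $c_B^{\tilde w}(y)=0$ for $y\le1$. For $j\le(6p+4)B$, the bound on $a_j$ follows from \ref{A1} and from $|c_B^{\tilde w}|\lesssim b^{-\beta}$. For larger $j$, write $a_j=B^{-1}\sum_u\tilde w(u/B)(c_j-c_{j-t+u})$. Here $|t-u|\le(3p+2)B\le j/2$, so \ref{A1} gives $|a_j|\lesssim bj^{-\beta-1}+j^{-\beta-\rho}\lesssim\bar a_j$. Finally, \eqref{eq:covenv} follows from $\kappa_j\kappa_{j+k}\le2\kappa_k$ and $\sum_j\br{j}^{-\beta}\br{j+k}^{-\beta}\lesssim\br{k}^{-D}$.
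\end{proof}

By a time shift, the same conclusions hold in every block.

\section{Proofs for the Locally Centered Measures}\label{app:props}

We assume $b\ge k_0$ and $\|h\|_{(1)}\le1$. Put $h_k(x):=\E h(x+\sum_{j<k}c_j\eps_{-j})$ for $k_0\le k\le\infty$.

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

\begin{proof}
By stationarity, $\E\hat\nu^{[B]}(h)=\sum_tw_{0,t}\E h(Y_{0,t})$. Fix $0<t<2B$, put $s:=t/B$, and let $a_j$ be as in Lemma~\ref{lem:env}.

\textbf{Step 1: Power sums.}
For $2\le m<m_0$, define
\[
\Delta_m:=\sum_j(a_j^m-c_j^m)=\sum_{k>B}\Big\{\big(c_{t+k}-c_B^{\tilde w}(k/B)\big)^m-c_{t+k}^m\Big\}.
\]
With $y=k/B>1$, condition \ref{A1} gives
\[
c_{t+k}=b^{-\beta}\Big\{\sum_{l<\rho}\alpha_lb^{-l}\lambda^{-\beta-l}(s+y)^{-\beta-l}+O(b^{-\rho}y^{-\beta})\Big\}.
\]
Insert this and Lemma~\ref{lem:coef} into $\Delta_m$ and multiply out. Terms containing a remainder contribute $O(b^{-m\beta-\rho}\sum_{k>B}(k/B)^{-2\beta})=O(b^{1-m\beta-\rho})$ in total.

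Every other term has the form $b^{-m\beta}A\,\lambda^{-(e_1+\dots+e_m)(\beta)}G(s,y)$ with $e_i\in\cE_0$. Here $A=O(1)$ and $G$ do not depend on $\lambda$. The function $G$ is a product of $m$ factors, at least one of which is some $F_e(y)$ and so vanishes for $y\le1$. Thus $G$ extends by zero to a smooth function on $[0,2]\times\R$, with all derivatives $O(\br{y}^{-2\beta})$. By \eqref{eq:EM},
\[
\sum_kG(s,k/B)=\lambda b\Big\{\int G(s,y)\,dy+O(b^{-\rho})\Big\}.
\]
Since $b^{1-m\beta}\le b^{-D}$, we conclude that
\begin{equation}\label{eq:Delta}
\Delta_m=b^{-D}\Big\{\sum_e\lambda^{-e(\beta)}G_{m,e}(s)+O(b^{-\rho})\Big\}.
\end{equation}
The sum is over the functions $e=e_1+\dots+e_m-1$ with $e_i\in\cE_0$. The $G_{m,e}$ do not depend on $\lambda$, and they and their derivatives are $O(1)$ on $[0,2]$.

\textbf{Step 2: From power sums to test functions.}
Put $\xi:=\sum_{j\ge b}c_j\eps_{t-j}$ and $\xi':=\sum_{j\ge b}a_j\eps_{t-j}$. Since $a_j=c_j$ for $j<b$, we have $\nu(h)=\E h_b(\xi)$ and $\E h(Y_{0,t})=\E h_b(\xi')$. By \eqref{eq:MZ} and Lemma~\ref{lem:env}, both variables have $L^{m_0+3}$ norm $O(b^{-D/2})$. Taylor's formula and Lemma~\ref{lem:smooth} give
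\[
\E h(Y_{0,t})-\nu(h)=\sum_{m=2}^{m_0-1}\frac{h_b^{(m)}(0)}{m!}\big(\E\xi'^m-\E\xi^m\big)+O(b^{-m_0D/2}).
\]
The remainder is $O(b^{-D-\rho})$ because $m_0D/2\ge m_0\eta\ge1+\rho$.

The cumulants satisfy $\cum_m(\xi')=\cum_m(\xi)+\cum_m(\eps_0)\Delta_m$. By the moment--cumulant formula, the sum above is a linear combination of products $\Delta_{m_1}\cdots\Delta_{m_r}$ with $r\ge1$, $m_i\ge2$ and $\sum_im_i<m_0$. Its coefficients are bounded and depend on neither $\lambda$ nor $t$.

Insert \eqref{eq:Delta}. Each exponent there has $e(1/2)\ge0$ and $e(1)\ge1$, because $m\ge2$, and sums preserve these inequalities. Each product involves fewer than $m_0$ elements of $\cE_0$. Hence all resulting exponents lie in $\cE$, and
\[
\E h(Y_{0,t})-\nu(h)=b^{-D}\Big\{\sum_{e\in\cE}\lambda^{-e(\beta)}G_e(s)+O(b^{-\rho})\Big\},
\]
where the $G_e$ have the same properties as the $G_{m,e}$. Multiply by $B^{-1}w(t/B)$, sum over $t$, and apply \eqref{eq:EM} to $wG_e$. This proves \eqref{eq:biash} with $u_e:=\int wG_e$.

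\textbf{Step 3: The statistic $\hat V$.}
Let $\psi:=w-\tilde w$. Then $\E\hat V^{[B]}=\E Z_0^2=\sum_kc_B^\psi(k/B)^2$. Squaring the expansion in Lemma~\ref{lem:coef} and applying \eqref{eq:EM} gives \eqref{eq:biasV}, with exponents $e_1+e_2-1$. The exponent $e_*$ arises only from $e_1(x)=e_2(x)=x$, and every other term has a factor $A_e=O(b^{-\eta_0})$. Finally,
\[
v_{e_*}=\alpha_0^2\int_\R\Big(\int_0^\infty u^{-\beta}\psi(u-y)\,du\Big)^2dy\lesssim1 .
\]
On $[0,\infty)$ we have $\psi=w$, where $0\le w\le1$ and $\int w=1$. For $-1/2\le y\le0$ the inner integral is therefore at least $\frac12\int_{1/2}^2w\ge\frac14$. Thus $v_{e_*}\gtrsim1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}

\begin{proof}
Put $J_m:=h_\infty^{(m)}(0)=O(1)$ for $m=1,2$. For a residual $Y_{i,t}=\sum_ja_j\eps_{t-j}$, define
\[
T_j:=\sum_{k\ge j}a_k\eps_{t-k},\qquad U_{i,t}:=\sum_{j\ge0}a_j\eps_{t-j}T_{j+1},
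\]
and define $R_{i,t}$ by
\[
h(Y_{i,t})-\E h(Y_{i,t})=J_1Y_{i,t}+J_2U_{i,t}+R_{i,t}.
\]
We bound the weighted averages of the three terms. For each $t$ we have $\sum_i\omega_iw_{i,t}\le(NB)^{-1}\lesssim1/n$, and the weights vanish unless $1\le t\le n$.

\textbf{Step 1: The linear term.}
Summation by parts gives
\[
\sum_{i,t}\omega_iw_{i,t}Y_{i,t}=\sum_i\omega_iZ_i=\sum_i(L_i-\mu)\sum_{k=0}^p(-1)^k\binom pk\omega_{i+3k}.
\]
The inner sum is $O(N^{-1-p})$, and it is nonzero for $O(N)$ indices $i$. Since $\|L_i-\mu\|_2\lesssim1$, the $L^2$ norm of this term is $\lesssim N^{-p}\lesssim b^{-2\rho p}\le b^{-\rho-1/2}\le n^{-1/2}$.

\textbf{Step 2: The quadratic term.}
Products $\eps_s\eps_{s'}$ with $s<s'$ are orthonormal. Hence \eqref{eq:covenv} gives $|\Cov(U_{i,t},U_{i',t'})|\lesssim\kappa_k^2\br{k}^{-2D}$ with $k=|t-t'|$. The variance of the weighted average is at most a constant times
\[
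\frac1n\sum_{k=0}^n\kappa_k^2\br{k}^{-2D}\lesssim\frac1n\Big\{\sum_{k=1}^bk^{-2D}+b^{-2D}\Big(\sum_{k>b}\frac{b^2}{k^2}+nb^{-2\rho}\Big)\Big\}\lesssim r_n^2,
\]
by \eqref{eq:facts}.

\textbf{Step 3: Projections of the remainder.}
Let $j\ge k_0$ and $\tilde h_j(x):=\E h(x+\sum_{k<j}a_k\eps_{t-k})$. Lemma~\ref{lem:smooth} applies to $\tilde h_j$, because $a_k=c_k$ for $k<b$. We have $P_{t-j}h(Y_{i,t})=\tilde h_j(T_j)-\tilde h_{j+1}(T_{j+1})$ and $\tilde h_{j+1}(x)=\E\tilde h_j(x+a_j\eps_0)$. Two Taylor expansions, with \eqref{eq:MZ} for the eighth moments, give
\begin{gather*}
\big\|P_{t-j}h(Y_{i,t})-a_j\eps_{t-j}\tilde h_j'(T_{j+1})\big\|_2\lesssim\bar a_j^2,\\
\big\|\tilde h_j'(T_{j+1})-\tilde h_j'(0)-\tilde h_j''(0)T_{j+1}\big\|_2\lesssim j^{-D}.
\end{gather*}
Put $j':=\min(j,b)$ and let $m\in\{1,2\}$. Both $\tilde h_j^{(m)}(0)$ and $J_m$ have the form $\E h_{j'}^{(m)}(\xi)$, with $\E\xi=0$ and $\|\xi\|_4\lesssim j'^{-D/2}$. Each therefore equals $h_{j'}^{(m)}(0)+O(j'^{-D})$, so $|\tilde h_j^{(m)}(0)-J_m|\lesssim j'^{-D}$.

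Also $P_{t-j}(J_1Y_{i,t}+J_2U_{i,t})=a_j\eps_{t-j}(J_1+J_2T_{j+1})$, and $\bar a_j\lesssim j^{-D}$ because $\beta>D$. For $j<k_0$ we use $\|R_{i,t}\|_2\lesssim1+\|h\|_{(\infty)}$. Altogether,
\[
\|P_{t-j}R_{i,t}\|_2\lesssim\varpi_j:=\bar a_j\min(\br{j},b)^{-D}+\|h\|_{(\infty)}\1(j<k_0),\qquad j\ge0 .
\]

\textbf{Step 4: The average of the remainder.}
The sequence $(\varpi_j)_{j\ge0}$ is nonincreasing. Set $\varpi_j:=0$ for $j<0$. Orthogonality of the projections gives
\[
\Big\|\sum_{i,t}\omega_iw_{i,t}R_{i,t}\Big\|_2^2\lesssim\frac1{n^2}\sum_{s\le n}\Big(\sum_{t=1}^n\varpi_{t-s}\Big)^2\lesssim\frac1n\Big(\sum_{j\le2n}\varpi_j\Big)^2+\sum_{j>n}\varpi_j^2 .
\]
By the Cauchy--Schwarz inequality, $\sum_{j=1}^bj^{-\beta-D}\lesssim(\sum_{j=1}^bj^{-2D})^{1/2}$. Hence $\sum_{j\le b}\varpi_j\lesssim\sqrt n\,r_n+\|h\|_{(\infty)}$. Since $1-\beta<1/2$ and $\kappa_n\lesssim b^{-\rho}$, \eqref{eq:facts} gives
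\[
\sum_{b<j\le2n}\varpi_j\lesssim b^{-D}\big(b^{1-\beta}+b^{-\rho}n^{1-\beta}\big)\lesssim\sqrt n\,r_n,\qquad \sum_{j>n}\varpi_j^2\lesssim b^{-2D}\kappa_n^2\lesssim r_n^2 .
\]
Together with Steps 1 and 2, this proves the first bound.

\textbf{Step 5: The statistic $\hat V$.}
Write $Z_i=\sum_sz_{i,s}\eps_s$. Then
\[
\Cov(Z_i^2,Z_{i'}^2)=2\Big(\sum_sz_{i,s}z_{i',s}\Big)^2+\cum_4(\eps_0)\sum_sz_{i,s}^2z_{i',s}^2\lesssim\Big(\sum_s|z_{i,s}z_{i',s}|\Big)^2 .
\]
Since $Z_i=\sum_tw_{i,t}Y_{i,t}$, \eqref{eq:covenv} gives
\[
\sum_s|z_{i,s}z_{i',s}|\lesssim\sum_{t,t'}w_{i,t}w_{i',t'}\kappa_{|t-t'|}\br{t-t'}^{-D}\lesssim b^{-D}\big(\br{i-i'}^{-1}+b^{-\rho}\big).
\]
For $|i-i'|\le3$ the last step uses $b^{-1}\sum_{k\le5B}\br{k}^{-D}\lesssim b^{-D}$, and otherwise it uses $|t-t'|\asymp b|i-i'|$. Therefore $\Var\hat V^{[B]}\lesssim b^{-2D}(N^{-1}+b^{-2\rho})\lesssim b^{-2D-2\rho}$.
\end{proof}

\section{Proofs of the Upper Bounds}

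\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

\begin{proof}
On $I$ all exponents are at least $2\eta$, so the $q_j$ are bounded and Lipschitz. Also $\|Y_{i,t}\|_4\lesssim1$. Part (i) is therefore immediate for bounded $n$, and in Steps 1 and 2 we may take $n$ large.

\textbf{Step 1: The memory parameter.}
Put $\Xi:=b^{-\rho}+b^D\max_{\lambda\in\Lambda}|\hat V^{[\lambda b]}-\E\hat V^{[\lambda b]}|$. By Proposition~\ref{prop:var}, $\|\Xi\|_2\lesssim b^{-\rho}$. By \eqref{eq:biasV},
\[
b^D\hat V^{[\lambda b]}=v_{e_*}\lambda^{-D}+O(b^{-\eta_0}+\Xi).
\]
So there is a constant $c_1>0$ such that $\Xi\le c_1$ implies $|\tilde\beta-\beta|\le\eta/8$. On this event, $\beta$ is feasible in the definition of $\hat\beta$, and every feasible $x$ has $|x-\beta|\le\eta/4$. Again by \eqref{eq:biasV}, uniformly in $x\in I$,
\[
b^D\sum_jq_j(x)\hat V^{[2^jb]}=\Psi(x)+O(\Xi),\qquad \Psi(x):=\sum_{e\in\cE}v_e\,Q_x\big(2^{-e(\beta)}\big).
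\]
Since $Q_\beta(2^{-e(\beta)})=0$, we have $\Psi(\beta)=0$ and
\begin{equation}\label{eq:Qlip}
\big|Q_x(2^{-e(\beta)})\big|\lesssim|x-\beta|,\qquad x\in I,\ e\in\cE .
\end{equation}
In the product $Q_x(2^{-D})$, the factor indexed by $e_*$ has modulus $\asymp|x-\beta|$. For feasible $x$ the other factors are bounded away from zero, because \eqref{eq:gap} gives $e(x)\ge D+\eta/2$. Hence $|\Psi(x)|\ge(c-Cb^{-\eta_0})|x-\beta|\gtrsim|x-\beta|$ for feasible $x$, with constants $c,C>0$. Comparing the criterion at $\hat\beta$ and at $\beta$ gives $|\hat\beta-\beta|\lesssim\Xi$. This inequality is trivial when $\Xi>c_1$. Thus
\begin{equation}\label{eq:beta}
\|\hat\beta-\beta\|_2\lesssim b^{-\rho}.
\end{equation}

\textbf{Step 2: Part (i).}
By homogeneity it suffices to bound the error by a constant times $r_n+n^{-1/2}\|h\|_{(\infty)}$ when $\|h\|_{(1)}\le1$. Since $\sum_jq_j=1$, \eqref{eq:biash} gives
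\[
\hat\nu_n(h)-\nu(h)=\sum_jq_j(\hat\beta)\big\{\hat\nu^{[2^jb]}(h)-\E\hat\nu^{[2^jb]}(h)\big\}+b^{-D}\sum_{e\in\cE}u_eQ_{\hat\beta}\big(2^{-e(\beta)}\big)+O(b^{-D-\rho}).
\]
The weights are bounded, so Proposition~\ref{prop:var} controls the first sum. By \eqref{eq:Qlip} and \eqref{eq:beta}, the remaining terms have $L^2$ norm $\lesssim b^{-D-\rho}\le r_n$.

\textbf{Step 3: Part (ii).}
Apply (i) to $h(y)=\br{x}^2\1(y\le x)$ for $x<0$ and to $h(y)=\br{x}^2\1(y>x)$ for $x\ge0$. In both cases $\|h\|_{(\infty)}\le1$. Both measures have mass one, so $\|(\hat\nu_n-\nu)((-\infty,x])\|_2\lesssim r_n\br{x}^{-2}$ for all $x$. Minkowski's integral inequality gives (ii).

\textbf{Step 4: Part (iii).}
The function $h(y)=\br{x}^2b^\eta\mathcal K(b^\eta(x-y))$ has $\|h\|_{(1)}\lesssim1$ and $\|h\|_{(\infty)}\lesssim b^\eta$. Lemma~\ref{lem:smooth} and the vanishing moments of $\mathcal K$ give $|\nu(h)-\br{x}^2f(x)|\lesssim b^{-\eta m_0}\le b^{-1-\rho}$. Hence
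\[
\|\hat f_n(x)-f(x)\|_2\lesssim\br{x}^{-2}\big(r_n+n^{-1/2}b^\eta+b^{-1-\rho}\big).
\]
If $\eta\le1/2-D$, the bracket is $O(r_n)$ by \eqref{eq:facts}. Integration over $x$ gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\begin{proof}
Put $a:=\gamma\tau_0$ and $E_s:=\sup_\tau|\vartheta_\tau^{(s)}-\vartheta_\tau|$, with the supremum over $[\tau_0,1-\tau_0]$. The secant slopes of $G_\tau$ lie in $[\tau_0,1-\tau_0]$. So $\theta\mapsto\theta-\gamma G_\tau(\theta)$ is a $(1-a)$-contraction with fixed point $\vartheta_\tau$, and $E_0\le\E|X_0-\mu|/\tau_0\lesssim1$. The function $g_\tau(\theta-\cdot)$ is $1$-Lipschitz for all $\theta$ and $\tau$. Hence, on every sample path,
\[
E_s\le(1-a)E_{s-1}+W_1(\hat\nu^{(s)},\nu).
\]
No independence between batches is used here.

Suppose that $S$ batches are complete at time $n$. Then $n\lesssim(1+a)^S$. Since $mr_m^2$ is nondecreasing in $m$, for $s\le S$ we have $r_{n_s}\le(n/n_s)^{1/2}r_n\lesssim(1+a)^{(S-s)/2}r_n$. Stationarity and Theorem~\ref{thm:law}(ii) now give
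\[
\|E_S\|_2\lesssim(1-a)^S+r_n\sum_{s=1}^S\big\{(1-a)\sqrt{1+a}\big\}^{S-s}\lesssim n^{-1}+r_n\lesssim r_n .\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Take standard Gaussian innovations and $\mu=0$. Put $d:=1-\beta$, so that $2d=1-D$. Let $\pi_j:=\Gamma(j+d)/(\Gamma(j+1)\Gamma(d))>0$ be the coefficients of $(1-z)^{-d}$. For a constant $\varsigma\in(0,1]$ to be chosen, define
\[
\chi_i:=\frac{\varsigma}{nr_n}\,i^{-D}\,\1(1\le i\le b),\qquad X_t:=\sum_{j\ge0}\pi_j\eps_{t-j},\qquad V_t:=\sum_i\chi_iX_{t-i}.
\]
The two processes are $X$ and $X+V$, with coefficients $\pi$ and $\pi+\chi*\pi$. By \eqref{eq:rate} and \eqref{eq:facts},
\begin{equation}\label{eq:chi}
\sum_i\chi_i^2=\frac{\varsigma^2}n,\qquad \chi_i\lesssim b^{D-1-\rho}i^{-D},\qquad \sum_i\chi_ii^l\lesssim b^{l-\rho}\quad(0\le l\le l_0).
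\end{equation}
All constants in this proof depend only on $\rho$ and $\eta$.

\textbf{Step 1: Membership in the class.}
Stirling's series shows that $\pi$ satisfies \ref{A1}, uniformly in $\beta\in I$. Together with Taylor's formula, it also gives
\[
\pi_{j-i}=\sum_{l<\rho}\Pi_l(i)\,j^{-\beta-l}+O(i^{l_0}j^{-\beta-l_0}),\qquad1\le i\le j/2 .
\]
Here $\Pi_l$ is a polynomial of degree at most $l$ with bounded coefficients, and $\Pi_0=1/\Gamma(d)$. Put $\alpha_l':=\sum_i\chi_i\Pi_l(i)$. Then $\alpha_0'\ge0$ and $|\alpha_l'|\lesssim b^{l-\rho}\le1$. For $j\ge2b$,
\[
\Big|(\chi*\pi)_j-\sum_{l<\rho}\alpha_l'j^{-\beta-l}\Big|\lesssim b^{l_0-\rho}j^{-\beta-l_0}\le j^{-\beta-\rho}.
\]
For $1\le j<2b$, each term is small on its own:
\[
(\chi*\pi)_j\lesssim b^{D-1-\rho}j^{1-D-\beta}\lesssim j^{-\beta-\rho},\qquad |\alpha_l'|j^{-\beta-l}\lesssim(j/b)^{\rho-l}j^{-\beta-\rho}\lesssim j^{-\beta-\rho}.
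\]
Thus both processes lie in $\cP_\beta$ once $M$ exceeds a constant $M_0$.

\textbf{Step 2: Separation.}
The autocovariances of $X$ satisfy $\Cov(X_0,X_k)\asymp\br{k}^{-D}$. Therefore
\[
\sigma_1^2-\sigma_0^2\ge2\Cov(X_0,V_0)\gtrsim\frac{\varsigma}{nr_n}\sum_{i=1}^bi^{-2D}=\varsigma r_n .
\]
Both standard deviations are at least $1$, and they are bounded by Step 1. Hence $\sigma_1-\sigma_0\gtrsim\varsigma r_n$.

\textbf{Step 3: Kullback--Leibler divergence.}
Let $\pi_i^-$ be the coefficients of $(1-z)^d$. Then $\pi_0^-=1$, $|\pi_i^-|\lesssim\br{i}^{-1-d}$, and $\sum_{i\ge0}\pi_i^-X_{t-i}=\eps_t$. Apply to each sample the invertible map $(x_t)_{t=1}^n\mapsto(\sum_{i<t}\pi_i^-x_{t-i})_{t=1}^n$. The two samples become $\eps_t+\xi_t$ and $\eps_t+\xi_t+U_t$, where
\[
\xi_t:=-\sum_{i\ge t}\pi_i^-X_{t-i},\qquad U_t:=\sum_i\chi_i\eps_{t-i}-\sum_{i\ge t}\pi_i^-V_{t-i}.
\]
The vector $\xi$ is $\F_0$-measurable. Moreover $U=u+\mathsf C\,(\eps_1,\dots,\eps_n)^\top$, where $u$ is $\F_0$-measurable and $\mathsf C$ is deterministic and strictly lower triangular.

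Given $\F_0$, the two laws are $\N(\xi,\mathrm{Id})$ and $\N(\xi+u,(\mathrm{Id}+\mathsf C)(\mathrm{Id}+\mathsf C)^\top)$. Since $\det(\mathrm{Id}+\mathsf C)=1$ and $\operatorname{tr}\mathsf C=0$, the divergence of the second from the first is $\frac12(|u|^2+\operatorname{tr}\mathsf C\mathsf C^\top)$. By convexity, the divergence between the unconditional laws is at most $\frac12\sum_{t=1}^n\E U_t^2$.

By \eqref{eq:chi},
\[
\E V_0^2\le\sum_i\chi_i^2\sum_{|k|<b}\Cov(X_0,X_k)\lesssim\varsigma^2b^{2d}/n .
\]
Since $\sum_{i\ge t}|\pi_i^-|\lesssim t^{-d}$, we obtain $\E U_t^2\lesssim\varsigma^2n^{-1}(1+(b/t)^{2d})$. As $b\le n$ and $2d\le1-2\eta$, the divergence is $O(\varsigma^2)$. For a sufficiently small constant $\varsigma$, Pinsker's inequality bounds the total variation distance by $1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:batch}}\label{app:batch}

\begin{proof}
We may take $\mu=0$. Put $\sigma^2:=\Var X_0$, $S_n:=n^{-1}\sum_t(X_t^2-\sigma^2)=O_P(n^{-D})$, and $G:=G_\tau$. The Hermite expansion gives
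\[
\frac1n\sum_{t=1}^ng_\tau(x-X_t)=G(x)-G'(x)\bar X_n+\tfrac12G''(x)S_n+\bar R_n(x).
\]
Both $\bar R_n(x)$ and $\bar R_n'(x)$ are averages of functions of $X_t$ with Hermite rank at least three and with variances bounded locally uniformly in $x$. Their variances are therefore $O(n^{-1}\sum_{k=1}^nk^{-3D})=o(n^{-2D})$. On an interval of length one, $\sup|\bar R_n|\le\int(|\bar R_n|+|\bar R_n'|)$. So $\bar R_n=o_P(n^{-D})$ uniformly near $\vartheta_\tau$.

The empirical score has slope at least $\min(\tau,1-\tau)$, so $u:=\hat\theta_{n,\tau}^{\rm batch}-\vartheta_\tau=O_P(n^{-D/2})$. Expanding at $\vartheta_\tau$ gives
\[
0=G'(\vartheta_\tau)(u-\bar X_n)+\tfrac12G''(\vartheta_\tau)\big(u^2-2u\bar X_n+S_n\big)+o_P(n^{-D}).
\]
Thus $u-\bar X_n=O_P(n^{-D})$, and substituting back,
\[
u-\bar X_n=\frac{(2\tau-1)f(\vartheta_\tau)}{2G'(\vartheta_\tau)}\,\big(S_n-\bar X_n^2\big)+o_P(n^{-D}).
\]
The coefficient is nonzero, and $S_n-\bar X_n^2$ is the error of the sample variance. For a stationary Gaussian sequence with autocovariances asymptotic to a positive multiple of $k^{-D}$, $D<1/2$, the error of the sample standard deviation, multiplied by $n^D$, has a nondegenerate limit \citep[Proposition~7(b)]{LL11}. The same then holds for the sample variance, which completes the proof.
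\end{proof}

\end{document}
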